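# The Exact Step-Size Condition for the Distributed Adaptive Subgradient Method under Temporally Correlated Gaussian Link Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the distributed subgradient method of Cavalcante and Stańczak, in which agents minimize time-varying convex functions with a common minimizer and communicate over noisy links. Their convergence theorem needs noise that cannot be predicted from the past. We allow any noise with bounded second moments. For nonincreasing consensus step sizes, we prove all conclusions of that theorem under one summability condition, expressed through forecasts of the accumulated noise. For unpredictable noise it reduces to the original condition.

The condition is also necessary for every centered stationary Gaussian noise, provided that the dimension is at least two, the consensus weights are scalar, and the costs may depend on past noise. When it fails, some normalized least-mean-square (NLMS) problem has unbounded iterates with positive probability. In this setting, for independent fractional Gaussian noises with Hurst index $H\ne1/2$ and step sizes $(i+1)^{-a}$, $1/2<a\le1$, the method is stable for all such costs exactly when $a>(1+H)/2$. Below this threshold we determine the order of the worst-case growth of the iterates.

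## I. INTRODUCTION

In many estimation problems over networks, each agent receives a stream of convex cost functions, and the agents look for a point that minimizes all but finitely many of them. A widely used family of algorithms alternates two operations:

1. *Local optimization:* each agent takes a step of the adaptive projected subgradient method [2].
2. *Consensus:* each agent mixes its estimate, with weight $\beta[i]$, with a noisy combination of its neighbors' estimates.

Vanishing weights were used to suppress link noise in averaging [3] and in static constrained problems [4]. Cavalcante and Stańczak [1, Theorem 2] treated time-varying costs. If $\sum\beta[i]=\infty$ and $\sum\beta[i]^2<\infty$, their iterates are bounded and approach consensus along a subsequence, and the costs vanish if the subgradients are bounded. These statements need neither persistent excitation nor an interior point, so they cover distributed NLMS and affine projection filters. With an interior point, the iterates converge.

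The closest later work known to us is by Agrawal, Cavalcante, Yukawa and Stańczak [5]. They add multiplicative noise, constraint mappings and summable perturbations. They keep the same step-size conditions and do not quantify temporal dependence. They also assume that the outputs of the local step are bounded, which is the property at issue here.

Interference and flicker noise are correlated in time. Such noise has been studied in stochastic approximation, with short [6] and long memory [7], and in linear consensus [8]. Those analyses use a limiting mean dynamics or a linear consensus recursion. Here the local step does not vanish with $\beta[i]$, and the costs may change arbitrarily.

This study determines how much correlation the unmodified algorithm tolerates, for nonincreasing weights.

- Condition (6) gives all conclusions of [1, Theorem 2] with no independence, mixing or stationarity assumption on the noise.
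- Condition (6) is necessary for each noise in a class containing all centered stationary Gaussian processes, with arbitrary correlation across agents. This converse assumes dimension at least two and scalar weights, and it lets the costs depend on past noise.
- If forecasts of the noise accumulated over $m$ steps have order $m^H$ for the network average and $m^{H'}$ for the deviations from it, (6) reads $\sum\beta[i]^{2/(1+H)}+\sum\beta[i]^{2-H'}<\infty$.

The converse concerns the whole class of costs with a common minimizer. We do not claim that (6) is necessary for subclasses, such as costs with an interior common minimizer.

Several tools are borrowed. Splitting dependent noise into a martingale and a telescoping part goes back to Gordin [9]. The forecast norms are those of Maxwell and Woodroofe [10], the triangular weights in our corrector follow Wu and Woodroofe [11], and perturbing the state by a corrector is standard [6]. It is classical that projections onto slowly turning lines rotate a vector with little loss of length, and drift of poorly excited LMS filters was studied in [12]. To our knowledge, condition (6) and its converse are new.

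Sections II and III fix notation and the problem. Section IV states the main theorem, and Section V applies it to power-law noise. The proofs are in the appendices.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The distance from $h$ to a set $A$ is $d(h,A)$, and $t_+=\max\{t,0\}$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. A filtration $\{\mathcal F_i\}$ is fixed, and $E_i=E[\,\cdot\mid\mathcal F_i]$. Relations between random variables hold almost surely (a.s.).

**Theorem 1** (Robbins and Siegmund [13]). Let $X_i,A_i,B_i,Y_i$ be nonnegative and $\mathcal F_i$-measurable, with
$$E_iX_{i+1}\le(1+A_i)X_i+B_i-Y_i.$$
If $\sum(A_i+B_i)<\infty$ a.s., then a.s. $X_i$ has a finite limit and $\sum Y_i<\infty$.

We use two other standard facts. A square-integrable martingale converges a.s. on the event that the conditional variances of its increments are summable. If $E\Gamma>0$, the Paley–Zygmund inequality gives
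$$\mathbb P(\Gamma\ge E\Gamma/2)\ge (E\Gamma)^2/(4E\Gamma^2).\tag{1}$$

## III. PROBLEM FORMULATION

At time $i\ge0$, agent $k\in\{1,\dots,N\}$ holds an estimate $h_k[i]\in\mathbb R^M$ and a convex function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$ with zero set $\Upsilon_k[i]$. The costs are *causal*, meaning that $\Theta_k[i]$ is $\mathcal F_i$-measurable. This includes deterministic costs. It also includes costs built from the current estimates, as in [1, Section V].

**Assumption 1.** The set $\Upsilon^\star$ of points $h\in\mathbb R^M$ such that $\Theta_k[i](h)=0$ a.s. for all $k$ and $i$ is nonempty.

The agents should agree on a point of
$$\Upsilon=\overline{\bigcup_{n\ge0}\bigcap_{i\ge n}\bigcap_k\Upsilon_k[i]}.$$

Let $\psi[i]\in\mathbb R^{MN}$ stack the estimates. Let $J$ be the orthogonal projection onto the consensus subspace $\mathcal C=\{\mathbf 1_N\otimes h:h\in\mathbb R^M\}$. An *ideal estimate* is a vector $\psi^\star=\mathbf 1_N\otimes h^\star$ with $h^\star\in\Upsilon^\star$.

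## IV. ALGORITHM AND MAIN RESULT

Starting from a square-integrable, $\mathcal F_0$-measurable $\psi[0]$, the scheme of [1] is
$$z[i]=\psi[i]-\Phi[i],\qquad \psi[i+1]=(I-\beta[i]L[i])z[i]+\beta[i]n[i].\tag{2}$$
Here $I-L[i]$ is the random consensus matrix and $n[i]$ is the link noise. The $k$th block of $\Phi[i]$ is
$$\mu_k[i]\,\Theta_k[i](h_k[i])\,g_k[i]/\|g_k[i]\|^2,\qquad g_k[i]\in\partial\Theta_k[i](h_k[i]),$$
with $0/0=0$. The subgradients and the parameters $\mu_k[i]\in[\epsilon',2-\epsilon'']$, where $\epsilon',\epsilon''\in(0,1]$, are $\mathcal F_i$-measurable.

The subgradient inequality gives $\langle g_k[i],h_k[i]-h^\star\rangle\ge\Theta_k[i](h_k[i])$. Expanding the square, with $\kappa=\epsilon''/2$, we get
$$\|z[i]-\psi^\star\|^2\le\|\psi[i]-\psi^\star\|^2-\kappa\|\Phi[i]\|^2.\tag{3}$$

**Assumption 2.** $L[i]$ and $n[i]$ are $\mathcal F_{i+1}$-measurable, and there are constants $\delta,K,\sigma>0$ such that, for all $i$:

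1. $E_i\|L[i]\|^2\le K^2$, and $\bar L[i]=E_iL[i]$ satisfies $\bar L[i]J=J\bar L[i]=0$ and $\langle v,\bar L[i]v\rangle\ge\delta\|(I-J)v\|^2$ for all $v$.
2. $\|n[i]\|_{L^2}\le\sigma$.

By [1, Definition 1 and Lemma 1], part 1 holds for the consensus matrices of [1] drawn independently of the past. It also permits conditionally centered multiplicative noise with bounded conditional variance. Part 2 imposes nothing on dependence, which we measure as follows.

**Definition 1.** Let $\Pi_1=J$ and $\Pi_2=I-J$. For $d\in\{1,2\}$ and $m\ge1$, put
$$U_d(m)=\sup_{i\ge0}\max_{1\le l\le m}\Big\|E_i\sum_{j=i}^{i+l-1}\Pi_dn[j]\Big\|_{L^2},\qquad V_d(m)=1+U_d(m).$$
For $\beta\in(0,1]$, define the *horizons*
$$m_1(\beta)=\min\{m:\beta mV_1(m)\ge1\},\qquad m_2(\beta)=\min\{m:\beta m^2\ge1\},$$
and the *effective step sizes* $v_d(\beta)=\beta V_d(m_d(\beta))$.

**Lemma 1.** For $d\in\{1,2\}$ and $\beta\in(0,1]$:

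1. If $l\le m$ and $\lambda_i\ge\dots\ge\lambda_{i+l-1}\ge0$ are constants, then
$$\Big\|E_i\sum_{j=i}^{i+l-1}\lambda_j\Pi_dn[j]\Big\|_{L^2}\le\lambda_iU_d(m).\tag{4}$$
2. $m_1(\beta)v_1(\beta)\ge1$ and $1\le\beta m_2(\beta)^2\le4$.
3. $m_d(\beta)v_d(\beta)\le4(1+\sigma)$ and $\beta\le v_d(\beta)\le2(1+\sigma)\sqrt\beta$.
4. If $\beta/2<\beta'\le\beta$, then $v_d(\beta)/2\le v_d(\beta')\le2v_d(\beta)$.

*Proof:* See Appendix I.

For the converse, forecasts of size $U_d(m)$ must be typical rather than rare. Fix an orthonormal basis $f_1,\dots,f_N$ of $\mathbb R^N$ with $f_1=\mathbf 1_N/\sqrt N$, and let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. Then $\mathcal B_1=\{f_1\otimes e_j\}$ and $\mathcal B_2=\{f_a\otimes e_j:a\ge2\}$ are orthonormal bases of $\mathcal C$ and $\mathcal C^\perp$.

**Definition 2.** The noise is *regular* if there are $c_0\in(0,1]$ and $m_0$ with the following property. For each $d$ and each $m\ge m_0$ with $U_d(m)>0$, there are $p\in\mathcal B_d$ and $l\le m$ such that
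$$\frac1m\sum_{s=i}^{i+m-1}E\Big|E_s\sum_{j=s}^{s+l-1}\langle p,n[j]\rangle\Big|\ge c_0U_d(m)\quad\text{for all }i\ge0.\tag{5}$$

Every centered stationary Gaussian noise $\{n[j]\}_{j\in\mathbb Z}$ is regular when $\mathcal F_i$ is generated by $\{n[j]:j<i\}$ and by variables independent of the noise. Indeed, the forecasts are then centered Gaussian vectors whose law does not depend on $s$. For a maximizing $l$, some coordinate in $\mathcal B_d$ has $L^2$ norm at least $U_d(m)/\sqrt{MN}$. Thus (5) holds with $c_0=\sqrt{2/(\pi MN)}$.

**Theorem 2.** Let Assumption 2 hold. Let $\beta[i]\in(0,1]$ be deterministic and nonincreasing, with $\sum\beta[i]=\infty$ and $\sum\beta[i]^2<\infty$. If
$$\mathcal S:=\sum_{i\ge0}\big(v_1(\beta[i])^2+v_2(\beta[i])^2\big)<\infty,\tag{6}$$
then the following hold for all causal costs satisfying Assumption 1.

1. For each ideal estimate, $\|\psi[i]-\psi^\star\|$ converges a.s. and $\sup_iE\|\psi[i]-\psi^\star\|^2<\infty$. If the subgradients are a.s. bounded, then $\Theta_k[i](h_k[i])\to0$ a.s. for every $k$.
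2. A.s., $\sum\beta[i]\|(I-J)\psi[i]\|^2<\infty$. In particular, $\liminf\|(I-J)\psi[i]\|=0$.
3. If $\Upsilon^\star$ has an interior point $\tilde u$, then $\psi[i]\to\mathbf 1_N\otimes\hat h$ a.s. for some random vector $\hat h$.
4. In the setting of item 3, suppose that the subgradients are a.s. bounded. Suppose also that a.s., for all $\epsilon,r>0$,
$$\inf\Big\{\sum_k\Theta_k[i](h_k[i]):\ \sum_kd(h_k[i],\Upsilon_k[i])>\epsilon,\ \sum_k\|\tilde u-h_k[i]\|\le r\Big\}>0,$$
where the infimum is over $i$. Then $\hat h\in\Upsilon$ a.s.

Conversely:

5. Suppose that (6) fails, the noise is regular, $M\ge2$, and the weights are scalar, that is, $\bar L[i]=B[i]\otimes I_M$. Then there are $\mathcal F_i$-measurable unit vectors $u_k[i]$ such that, for the NLMS costs $\Theta_k[i](h)=|\langle u_k[i],h\rangle|$ and $\mu_k[i]=1$,
$$\mathbb P\Big(\sup_i\|\psi[i]\|=\infty\Big)>0.$$
These costs satisfy Assumption 1 and have bounded subgradients.

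*Proof:* See Appendix II.

**Remark 1.** If the noise is centered and independent of the past, as in [1], then $U_1=U_2=0$ and (6) is $\sum\beta[i]^2<\infty$. The corrector in the proof then vanishes, and monotonicity and strict positivity of $\beta[i]$ are not needed. This recovers [1, Theorem 2].

**Remark 2.** The horizons have an informal interpretation. Turning a unit vector through a fixed angle by $m$ projections loses length of order $1/m$. Turning it toward the forecast noise gains about $\beta U_1(m)$. These effects balance near $m_1(\beta)$. To exploit noise in $\mathcal C^\perp$, the agents must turn differently. Consensus then removes a fraction $\beta m$ of their disagreement, which balances $1/m$ at $m_2(\beta)$.

## V. EXEMPLARY APPLICATION: ADAPTIVE FILTERS OVER LINKS WITH POWER-LAW NOISE

### A. Thresholds and growth rates

**Corollary 1.** Let Assumption 2 hold, and let $\beta[i]$ satisfy the standing conditions of Theorem 2. Let $H,H'\in[0,1)$, and put
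$$\gamma=\frac2{1+H},\qquad\Lambda_T=\Big(\sum_{i<T}\beta[i]^\gamma\Big)^{1/\gamma}.$$

1. If $U_1(m)=O(m^H)$ and $U_2(m)=O(m^{H'})$, then (6) follows from
$$\sum\beta[i]^{2/(1+H)}+\sum\beta[i]^{2-H'}<\infty.\tag{7}$$
If $U_1(m)\asymp m^H$ and $U_2(m)\asymp m^{H'}$, then (6) and (7) are equivalent.

For the next two items, assume that $M\ge2$, the weights are scalar, $\mu_k[i]=1$, and $\Lambda_T\to\infty$.

2. If the noise is regular, $U_1(m)\asymp m^H$ and $U_2(m)=O(m^H)$, then for large $T$,
$$\sup\ \max_{i\le T}\|\psi[i]\|_{L^2}\asymp\Lambda_T,$$
where the supremum is over causal costs with $0\in\Upsilon^\star$.
3. If $H>0$, there is a bounded zero-mean noise with $U_1(m)\asymp m^H$ and $U_2=0$ for which some *deterministic* NLMS costs give unbounded iterates with positive probability.

*Proof:* See Appendix III.

Thus $\beta[i]=1/(i+1)$ works for all $H,H'<1$. If the forecasts are bounded, as for stable ARMA noise observed causally, every nonincreasing sequence allowed in [1] still works. Item 3 shows that restricting to costs fixed in advance does not improve the exponent $2/(1+H)$ over this class of noises.

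### B. Fractional Gaussian noise

Let $M\ge2$, let the weights be scalar, and use the filtration described after Definition 2. Let the coordinates of the noise be independent fractional Gaussian noises with Hurst index $H\in(0,1)$. The coordinates in the bases $\mathcal B_d$ have the same joint law.

A sum of $m$ consecutive samples of one coordinate has variance $m^{2H}$. Its covariance with the sum of the preceding $m$ samples is $(2^{2H-1}-1)m^{2H}$. The $L^2$ norm of its forecast therefore lies between $|2^{2H-1}-1|m^H$ and $m^H$.

Take $\beta[i]=(i+1)^{-a}$ with $1/2<a\le1$. Since $2-H\ge2/(1+H)$, we obtain:

| Noise | Step-size exponent | Worst case of $\max_{i\le T}\Vert\psi[i]\Vert_{L^2}$ |
|---|---|---|
| $H=1/2$ (white) | any | bounded |
| $H\ne1/2$ | $a>(1+H)/2$ | bounded |
| $H\ne1/2$ | $a=(1+H)/2$ | order $(\log T)^{(1+H)/2}$ |
| $H\ne1/2$ | $a<(1+H)/2$ | order $T^{(1+H)/2-a}$ |

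Items 1–4 of Theorem 2 apply in the first two rows, and item 5 applies in the last two.

The threshold is discontinuous. It equals $1/2$ for white noise but tends to $3/4$ as $H\to1/2$. Even for $H<1/2$, where the accumulated noise is smaller than for white noise, square summability is not enough.

## VI. CONCLUSIONS

For nonincreasing weights, the convergence theorem of [1] extends to temporally correlated noise once the step sizes in its square-summability condition are replaced by effective step sizes. For centered stationary Gaussian noise, scalar weights and $M\ge2$, this condition is equivalent to almost sure boundedness for all causal costs with a common minimizer. Exact conditions for nonmonotone weights and for noise that is not regular are not obtained here.

## APPENDIX I: PROOF OF LEMMA 1

1) By summation by parts, the weighted sum is a nonnegative combination of partial sums starting at $i$. The coefficients add up to $\lambda_i$.

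2) This follows from the definitions and $m_2(\beta)=\lceil\beta^{-1/2}\rceil$.

3) The function $U_d$ is nondecreasing and $U_d(m)\le\sigma m$. Splitting a sum in two and using the tower property gives $V_d(2m)\le2V_d(m)$.

Write $m=m_d(\beta)$ and $v=v_d(\beta)$. If $d=2$, then $mv\le(1+\sigma)\beta m^2\le4(1+\sigma)$. If $d=1$ and $m=1$, then $mv\le1+\sigma$. If $d=1$ and $m\ge2$, then $m\le2(m-1)$, and minimality gives
$$mv\le4\beta(m-1)V_1(m-1)<4.$$
Finally, $v\ge\beta$, and $v^2=v\beta V_d(m)\le(1+\sigma)\beta mv\le4(1+\sigma)^2\beta$.

4) The definitions give $m_d(\beta)\le m_d(\beta')\le2m_d(\beta)$. Now use monotonicity and the doubling bound for $V_d$. ∎

## APPENDIX II: PROOF OF THEOREM 2

We write time as a subscript when no agent index is present. Constants $C$ depend only on $M,N,\delta,K,\sigma,\kappa$ and $\sum\beta_i^2$, and in item 5 also on $c_0$ and $m_0$.

**A corrector for the noise.** Divide time into the *levels*
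$$I_q=\{i:2^{-q-1}<\beta_i\le2^{-q}\},\qquad q\ge0.$$
These are consecutive finite intervals, possibly empty. Fix $d$ and abbreviate
$$m_q=m_d(2^{-q}),\qquad v_q=v_d(2^{-q}),\qquad w_q=|I_q|v_q^2.$$
We call $w_q$ the weight of the level. By Lemma 1,
$$\tfrac14\sum_qw_q\le\sum_iv_d(\beta_i)^2\le4\sum_qw_q,\qquad\sum_qv_q\le C.\tag{8}$$

For $i\in I_q$, define
$$b_i^{(d)}=E_i\sum_{j\in I_q,\ j\ge i}\Big(1-\frac{j-i}{m_q}\Big)_+\beta_j\Pi_dn_j,$$
$$\xi_i^{(d)}=\beta_i\Pi_dn_i+1_{\{i+1\in I_q\}}b_{i+1}^{(d)}-b_i^{(d)}.\tag{9}$$
Subtracting the triangular weights gives
$$E_i\xi_i^{(d)}=\frac1{m_q}E_i\sum_{j\in I_q,\ i<j\le i+m_q}\beta_j\Pi_dn_j.$$
Apply (4), using $E_i=E_iE_{i+1}$ for the last sum. For $i\in I_q$ this yields
$$\|b_i^{(d)}\|_{L^2}\le v_q,\qquad\|\xi_i^{(d)}\|_{L^2}\le(\sigma+2)v_q,\qquad\|E_i\xi_i^{(d)}\|_{L^2}\le\frac{v_q}{m_q}.\tag{10}$$

**Items 1 and 2.** Put
$$b_i=b_i^{(1)}+b_i^{(2)},\qquad D_i=\beta_in_i+b_{i+1}-b_i.$$
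Then $E_iD_i=a_i+a_i'$, where
$$a_i=E_i\xi_i^{(1)}+1_{\{i\text{ ends a level}\}}E_ib_{i+1},\qquad a_i'=E_i\xi_i^{(2)}\in\mathcal C^\perp.$$
For $d=1$, Lemma 1.2 gives $v_q/m_q\le v_q^2$. For $d=2$ and $i\in I_q$, it gives $(v_q/m_q)^2/\beta_i\le2v_q^2$. Hence (8) and (10) imply
$$\sum_i\|a_i\|_{L^2}+\sum_iE\Big(\|b_i\|^2+\frac{\|a_i'\|^2}{\beta_i}+\|D_i\|^2\Big)\le C(1+\mathcal S).\tag{11}$$

Fix an ideal estimate and set
$$y_i=\psi_i+b_i-\psi^\star,\qquad x_i=z_i+b_i-\psi^\star,\qquad\zeta_i=\|(I-J)z_i\|.$$
By (3),
$$\|x_i\|^2\le\|y_i\|^2-\kappa\|\Phi_i\|^2-2\langle\Phi_i,b_i\rangle\le\|y_i\|^2-\frac\kappa2\|\Phi_i\|^2+\frac2\kappa\|b_i\|^2.\tag{12}$$

By (2), $y_{i+1}=x_i-\beta_iL_iz_i+D_i$. Therefore
$$E_i\|y_{i+1}\|^2\le\|x_i\|^2-2\beta_i\langle x_i,\bar L_iz_i\rangle+2\langle x_i,a_i+a_i'\rangle+2K^2\beta_i^2\|z_i\|^2+2E_i\|D_i\|^2.$$
Assumption 2 and $a_i'\in\mathcal C^\perp$ give
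$$\langle x_i,\bar L_iz_i\rangle\ge\delta\zeta_i^2-K\|b_i\|\zeta_i,\qquad\langle x_i,a_i'\rangle\le(\zeta_i+\|b_i\|)\|a_i'\|.$$
We also have $\|z_i\|^2\le3(\|x_i\|^2+\|b_i\|^2+\|\psi^\star\|^2)$ and
$$2\zeta_i(K\beta_i\|b_i\|+\|a_i'\|)\le\delta\beta_i\zeta_i^2+\frac{(K\beta_i\|b_i\|+\|a_i'\|)^2}{\delta\beta_i}.$$
Combining these bounds,
$$E_i\|y_{i+1}\|^2\le(1+6K^2\beta_i^2)\|x_i\|^2+2\|x_i\|\|a_i\|-\delta\beta_i\zeta_i^2+C\chi_i,\tag{13}$$
where
$$\chi_i=\|b_i\|^2+\|a_i'\|^2/\beta_i+E_i\|D_i\|^2+\beta_i^2\|\psi^\star\|^2.$$
By (11), $\sum(\chi_i+\|a_i\|)$ has finite expectation.

Insert $2\|x_i\|\|a_i\|\le\|a_i\|(1+\|x_i\|^2)$ and then (12) into (13). Theorem 1 shows that, a.s., $\|y_i\|$ converges and
$$\sum_i\big(\|\Phi_i\|^2+\beta_i\zeta_i^2\big)<\infty.$$
Since $b_i\to0$ a.s. by (11), $\|\psi_i-\psi^\star\|$ converges. The claim about the costs follows from $\Theta_k[i](h_k[i])\le\|g_k[i]\|\|\Phi_i\|/\epsilon'$. Item 2 follows from $\|(I-J)\psi_i\|\le\zeta_i+\|\Phi_i\|$ and $\sum\beta_i=\infty$.

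For the mean-square bound, take expectations in (12) and (13), and use
$$2E(\|x_i\|\|a_i\|)\le\|a_i\|_{L^2}(1+E\|x_i\|^2).$$
This gives $E\|y_{i+1}\|^2\le(1+A_i)E\|y_i\|^2+B_i$ with deterministic summable $A_i,B_i$. Hence $\sup_iE\|\psi_i-\psi^\star\|^2<\infty$. Apart from the constants listed above, the bound depends only on upper bounds for $\mathcal S$, $\|\psi_0\|_{L^2}$ and $\|\psi^\star\|$.

**Item 3.** Let the closed ball with center $\tilde u$ and radius $\varrho>0$ lie in $\Upsilon^\star$. Apply item 1 to $\tilde u$ and to $\tilde u+\varrho e_j$, $j=1,\dots,M$. Subtracting squared distances shows that the average $\bar h_i=N^{-1}\sum_kh_k[i]$ converges. Then
$$\|(I-J)\psi_i\|^2=\|\psi_i-\mathbf 1_N\otimes\tilde u\|^2-N\|\bar h_i-\tilde u\|^2$$
converges as well. Its limit is zero by item 2.

**Item 4.** The iterates are bounded and the costs tend to zero. The hypothesis therefore forces $d(h_k[i],\Upsilon_k[i])\to0$. Consequently, the projection $\pi_{k,i}$ of $\hat h$ onto $\Upsilon_k[i]$ tends to $\hat h$. For $t\in(0,1)$ and all large $i$,
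$$(1-t)\hat h+t\tilde u=(1-t)\pi_{k,i}+t\Big(\tilde u+\frac{1-t}t(\hat h-\pi_{k,i})\Big)\in\Upsilon_k[i],$$
because the point in the last parentheses lies in the ball. Letting $t\to0$ gives $\hat h\in\Upsilon$.

**Item 5.** We first construct a slowly varying causal signal that correlates with the noise. We then turn it into costs.

*Step 1: selection of levels.* By (8), we can fix $d$ with $\sum w_q=\infty$. Discard two kinds of levels.

- Levels with $U_d(m_q)\le1+\sigma m_0$. They satisfy $w_q\le C\sum_{i\in I_q}\beta_i^2$.
- Levels with $|I_q|<8m_q/c_0$. They satisfy $w_q\le Cv_q$, by Lemma 1.3.

The discarded levels have total weight at most $C$. Each remaining level has $m_q\ge m_0$ and $U_d(m_q)\ge V_d(m_q)/2$. Definition 2 assigns to it a vector of $\mathcal B_d$ and a length $l_q\le m_q$.

Since $\mathcal B_d$ is finite, one vector $p=f\otimes e$ is assigned to a family of levels of infinite total weight. Keep only these levels, and put $\nu_i=\langle p,n_i\rangle$.

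*Step 2: the signal on one level.* Fix a retained level, and write $l=l_q$ and $I_q'=\{s\in I_q:s+l-1\in I_q\}$. Put
$$\eta_s=\operatorname{sign}\Big(E_s\sum_{j=s}^{s+l-1}\beta_j\nu_j\Big)\quad\text{for }s\in I_q',$$
and $\eta_s=0$ for all other integers $s$. Define
$$t_i^{(q)}=v_q\sum_{s=i-l+1}^i\eta_s,\qquad G_q=\sum_i\beta_it_i^{(q)}\nu_i.$$
The sequence $t^{(q)}$ is adapted and vanishes outside $I_q$. For all $i$,
$$|t_i^{(q)}|\le m_qv_q\le4(1+\sigma),\qquad|t_i^{(q)}-t_{i-1}^{(q)}|\le2v_q.\tag{14}$$

Exchanging the order of summation gives
$$EG_q=v_q\sum_{s\in I_q'}E\Big|E_s\sum_{j=s}^{s+l-1}\beta_j\nu_j\Big|.$$
Write $\beta_j=\beta_{s+l-1}+(\beta_j-\beta_{s+l-1})$. By (4), the term with index $s$ is at least
$$2^{-q-1}E\Big|E_s\sum_{j=s}^{s+l-1}\nu_j\Big|-(\beta_s-\beta_{s+l-1})U_d(m_q).$$
The interval $I_q'$ contains at least $|I_q|/(2m_q)$ disjoint intervals of length $m_q$, and (5) applies to each. By telescoping, $\sum_{s\in I_q'}(\beta_s-\beta_{s+l-1})\le m_q2^{-q}$. Thus
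$$EG_q\ge v_q2^{-q}U_d(m_q)\Big(\frac{c_0|I_q|}4-m_q\Big)\ge\frac{c_0}{16}w_q.\tag{15}$$

To bound the fluctuations of $G_q$, substitute (9) and sum by parts:
$$G_q=Z_q+\sum_{i\in I_q}t_i^{(q)}\langle p,E_i\xi_i^{(d)}\rangle+\sum_{i\in I_q}(t_i^{(q)}-t_{i-1}^{(q)})\langle p,b_i^{(d)}\rangle,$$
where $Z_q=\sum_{i\in I_q}t_i^{(q)}\langle p,\xi_i^{(d)}-E_i\xi_i^{(d)}\rangle$. The $Z_q$ are sums of martingale differences over disjoint intervals, so they are orthogonal. By (10) and (14),
$$EZ_q^2\le Cw_q,\qquad\|G_q-Z_q\|_{L^2}\le3w_q.\tag{16}$$

*Step 3: joining the levels.* Split the retained levels into consecutive finite groups $Q_1,Q_2,\dots$ with weights $W_r=\sum_{q\in Q_r}w_q\ge4^r$. Define
$$\theta_i=\frac1{8(1+\sigma)}\sum_rW_r^{-3/4}\sum_{q\in Q_r}t_i^{(q)}.$$
By (14), $|\theta_i|\le1/2$. Each difference $\theta_{i+1}-\theta_i$ involves at most two levels. So (14) also gives deterministic numbers $\Delta_i$ with
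$$|\theta_{i+1}-\theta_i|\le\Delta_i,\qquad\sum_i\Delta_i^2\le C\sum_rW_r^{-1/2}\le C.\tag{17}$$
If $d=2$, then $\sum_i\beta_i(t_i^{(q)})^2\le|I_q|2^{-q}m_q^2v_q^2\le4w_q$. Hence
$$\sum_i\beta_i\theta_i^2\le C\qquad(d=2).\tag{18}$$

Let $\Gamma_r=\sum_{q\in Q_r}G_q$. By (15) and (16), $E\Gamma_r\ge c_0W_r/16$ and $\|\Gamma_r\|_{L^2}\le CW_r$. By (1), the events $\{\Gamma_r\ge c_0W_r/32\}$ have probabilities bounded away from zero. So infinitely many of them occur with positive probability.

On the $r$th event, the sum of $\beta_i\theta_i\nu_i$ over the time interval spanned by $Q_r$ is at least a fixed positive multiple of $W_r^{1/4}$. Therefore
$$\mathbb P\Big(\sup_T\Big|\sum_{i<T}\beta_i\theta_i\nu_i\Big|=\infty\Big)>0.\tag{19}$$

*Step 4: the costs.* Choose a unit vector $e'\perp e$, and let $f(k)$ be the $k$th entry of $f$. For each sign $\pm$, define the orthonormal pair
$$x_k^\pm[i]=\sqrt{1-f(k)^2\theta_i^2}\;e'\pm f(k)\theta_ie,\qquad u_k^\pm[i]=\sqrt{1-f(k)^2\theta_i^2}\;e\mp f(k)\theta_ie'.$$
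Let $X_i^\pm$ stack the vectors $x_k^\pm[i]$. Then
$$X_i^+-X_i^-=2\theta_ip,\qquad\|X_{i+1}^\pm-X_i^\pm\|\le2\Delta_i.\tag{20}$$

Run (2) twice, once with each family of regressors $u_k^\pm[i]$, using the same noise and matrices. Consider either run and drop the sign.

The local step removes the component of $h_k[i]$ along $u_k[i]$. So the component of the $k$th block of $z_i$ in $\operatorname{span}\{e,e'\}$ is $r_k[i]x_k[i]$, where $r_k[i]=\langle x_k[i],h_k[i]\rangle$. Put $S_i=\langle X_i,\psi_i\rangle=\langle X_i,z_i\rangle$. By (2),
$$\begin{aligned}S_{i+1}-S_i-\beta_i\langle X_i,n_i\rangle={}&\langle X_{i+1}-X_i,z_i\rangle+\beta_i\langle X_{i+1}-X_i,n_i-L_iz_i\rangle\\&-\beta_i\langle X_i,\bar L_iz_i\rangle-\beta_i\langle X_i,(L_i-\bar L_i)z_i\rangle.\end{aligned}\tag{21}$$
Note that $\|z_i\|\le\|\psi_i\|$. On the event that the run is bounded, each of the four terms on the right gives an a.s. convergent series:

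- The first equals $-\frac12\sum_kr_k[i]\|x_k[i+1]-x_k[i]\|^2$. Its absolute value is at most $2\Delta_i^2\|\psi_i\|$.
- The second is bounded in absolute value by $2\Delta_i\beta_i(\|n_i\|+\|L_i\|\|\psi_i\|)$. Use the Cauchy–Schwarz inequality, (17), and $\sum\beta_i^2E(\|n_i\|^2+\|L_i\|^2)<\infty$.
- The third vanishes if $d=1$, since then $X_i\in\mathcal C$. If $d=2$, the columns of $B[i]$ sum to zero, so
$$\langle X_i,\bar L_iz_i\rangle=-\frac12\sum_{k,j}B_{kj}[i]\,r_j[i]\,\|x_k[i]-x_j[i]\|^2.$$
This has absolute value at most $C\theta_i^2\|\psi_i\|$, and (18) applies.
- The fourth is a martingale difference with conditional variance at most $NK^2\beta_i^2\|\psi_i\|^2$.

Thus a bounded run a.s. has bounded partial sums of $\sum\beta_i\langle X_i,n_i\rangle$. If both runs are bounded, (20) shows that $\sum\beta_i\theta_i\nu_i$ has bounded partial sums. By (19), at least one of the two runs is unbounded with positive probability. ∎

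## APPENDIX III: PROOF OF COROLLARY 1

Constants may now also depend on $H$, $H'$, $\|\psi_0\|_{L^2}$ and the constants in the assumed power laws.

**Item 1.** For later use, consider the noise $n/R$ with $R\ge1$. Let $m$ and $v$ be its horizon and effective step size for $d=1$. By Lemma 1, $1\le mv\le4(1+\sigma)$.

Suppose $U_1(m)=O(m^H)$. Then either $v\le2\beta$, or $v\le C(\beta/R)m^H\le C(\beta/R)v^{-H}$. If also $U_1(m)\ge cm^H$, then $v\ge c(\beta/R)v^{-H}$. Under the respective hypotheses,
$$v^2\le C\big(\beta^2+(\beta/R)^\gamma\big),\qquad v^2\ge c(\beta/R)^\gamma.\tag{22}$$

For $d=2$, the horizon has order $\beta^{-1/2}$. The squared effective step size is therefore $O(\beta^2+\beta^{2-H'}/R^2)$, with a matching lower bound if $U_2(m)\asymp m^{H'}$. Taking $R=1$ proves item 1.

**Item 2.** Appendix II applies up to a finite time $T$ if each level is replaced by $I_q\cap[0,T)$, the series $\mathcal S$ is cut at $T$, and $b_T=0$. The noise $n/R$ satisfies Assumption 2 and Definition 2 with the same $\sigma,c_0,m_0$. So the constants there are uniform in $R\ge1$ and $T$.

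For the upper bound, take $R=\Lambda_T$. The sequence $\psi_i/R$ is a run of (2) with noise $n/R$ and costs $h\mapsto\Theta_k[i](Rh)$. By the estimates of item 1 and $2-H\ge\gamma$, its truncated series $\mathcal S$ is bounded uniformly in $T$. The mean-square bound of Appendix II gives $\max_{i\le T}\|\psi_i\|_{L^2}\le C\Lambda_T$.

For the lower bound, take $R=\varepsilon\Lambda_T$ and $d=1$. By (8) and (22), the truncated levels for the noise $n/R$ have total weight at least $c\varepsilon^{-\gamma}$. Step 1 discards weight at most $C$. So, for a sufficiently small fixed $\varepsilon$ and all large $T$, some $p\in\mathcal B_1$ is assigned retained weight $W\ge1$.

Define $\theta$ as in Step 3 from this single group. Then (17) holds, and (15) gives
$$E\sum_{i<T}\beta_i\theta_i\langle p,n_i\rangle\ge cRW^{1/4}\ge cR.$$
Use the costs of Step 4 with the original noise. Sum (21) over $i<T$ for both signs, subtract, and take expectations. The third term vanishes and the fourth has mean zero. The bounds on the first two terms give
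$$cR\le C\Big(1+\max_\pm\max_{i\le T}\|\psi_i^\pm\|_{L^2}\Big).$$
Since $\Lambda_T\to\infty$, the lower bound follows.

**Item 3.** First take the bounded deterministic sequence $n_i=\nu_i\,f_1\otimes e_1$, where
$$\nu_i=\sum_{r\ge0}2^{-r(1-H)}(-1)^{\lfloor i/2^r\rfloor}.$$
Then $U_2=0$, and
$$U_1(m)\le\sum_r2^{-r(1-H)}\min\{2^r,m\}\le Cm^H.$$

For $m\ge4$, choose $l=2^k\in(m/8,m/4]$. Let $s=2lt+s'$, with $t\ge0$ an integer and $0\le s'\le l$. In $\sum_{j=s}^{s+l-1}\nu_j$, the terms with $r<k$ cancel. The terms with $r>k$ do not depend on $s'$. The term $r=k$ contributes $l^{H-1}(l-2s')$. Pairing $s'$ with $l-s'$ gives
$$\sum_{s'=0}^l\Big|\sum_{j=s}^{s+l-1}\nu_j\Big|\ge l^{H-1}\sum_{s'=0}^l|l-2s'|\ge\tfrac12l^{1+H}.$$
Every interval of $m$ consecutive times contains a set $\{2lt,\dots,2lt+l\}$. Hence $U_1(m)\asymp m^H$, and the noise is regular.

By (22) and $\Lambda_T\to\infty$, condition (6) fails, so Theorem 2.5 applies. The signs $\eta_s$ in its proof are now deterministic, and so are the costs.

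Finally, multiply the whole noise sequence by one independent fair sign, included in $\mathcal F_0$. This makes its mean zero and leaves $U_1$ and $U_2$ unchanged. With the same costs, the probability of unbounded iterates is at least half of its previous value. ∎
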